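# A near-quadratic formulation for the clique partitioning problem with integrality gap at most 2.06 + ε on ±1 weights

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard formulation for the clique partitioning problem on $n$ vertices has $\Theta(n^3)$ transitivity constraints. Several classes of redundant constraints are known, but deleting constraints cannot give a subcubic exact formulation in the worst case. We show that, for every fixed $\varepsilon>0$, the transitivity constraints can be replaced by $O(n^2\log^{12}n)$ inequalities that use continuous auxiliary variables and do not depend on the weights. The new integer formulation is exact for all weights. For weights $\pm1$, with the number of disagreements as the objective (correlation clustering), its linear programming relaxation has integrality gap at most $2.06+\varepsilon$. Up to $\varepsilon$, this is the bound that Chawla, Makarychev, Schramm and Yaroslavtsev proved for the full cubic relaxation. The size is optimal up to a polylogarithmic factor. The construction is randomized, and its constants are too large for practical use.

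**Keywords** Graph partitioning · Correlation clustering · Extended formulations · Transitivity constraints · Integrality gap

## 1 Introduction

An instance of the clique partitioning problem (CPP) is a complete graph $(V,E)$ with $V=\{1,\dots,n\}$ and weights $c:E\to\mathbb R$. The task is to divide $V$ into clusters so that the total weight inside the clusters is as large as possible. We identify a partition with the vector $x\in\{0,1\}^E$ in which $x_{ij}=1$ exactly when $i$ and $j$ share a cluster, and call this vector a *clique partitioning*. Throughout, $x_{ij}=x_{ji}$ and $x_{ii}=1$.

The standard formulation is due to Grötschel and Wakabayashi [11]:

$$
\begin{aligned}
\text{(P): max.}\quad&\sum_{ij\in E}c_{ij}x_{ij}\\
\text{s.t.}\quad&x_{ij}+x_{jv}-x_{iv}\le1&&\text{for all distinct }i,j,v\in V,\\
&x_{ij}\in\{0,1\}&&\text{for all }ij\in E.
\end{aligned}
$$

Its linear programming (LP) relaxation is best understood for weights $\pm1$, the case known as correlation clustering [3]. Encode such weights by $g\in\{0,1\}^E$, with $g_{ij}=1$ for *positive* pairs and $g_{ij}=0$ for *negative* pairs. Write $\|\cdot\|$ for the $\ell_1$-norm. CPP is then equivalent to minimizing the number of disagreements,

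$$\operatorname{opt}(g)=\min\{\|z-g\| : z\text{ is a clique partitioning}\}.$$

A relaxation has *integrality gap* at most $\alpha$ if $\operatorname{opt}(g)\le\alpha\|x-g\|$ for every $g$ and every feasible $x$. The gap of the relaxation of (P) is at least $2-o(1)$ [7] and at most $2.06$ [8].

The drawback of (P) is its $3\binom n3$ transitivity constraints. Extending work of Dinh and Thai [9], Miyauchi and Sukegawa [16] identified constraints that are redundant in both (P) and its relaxation. Further reductions of the integer formulation appear in [14,15,18].

No such reduction can be subcubic on all instances. Let the positive pairs form $K_{m,m+1}$, and let all weights be $\pm1$. A cluster with $a$ and $b$ vertices from the two sides has weight $(a+b-(a-b)^2)/2\le\min\{a,b\}$, so the optimum is $m$. Now take any positive two-edge path centered on the smaller side, together with a positive perfect matching of the other vertices. This solution has weight $m+1$ and violates just one constraint. Hence $m\binom{m+1}2$ constraints are indispensable.

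We therefore replace the constraints instead of deleting them. For every fixed $\varepsilon>0$, we obtain a single system of $O(n^2\log^{12}n)$ inequalities with continuous auxiliary variables and the following properties.

- Its integrality gap for weights $\pm1$ is at most $2.06+\varepsilon$ (Theorem 1).
- Its 0–1 solutions $x$ are exactly the clique partitionings, so it is a valid formulation for arbitrary weights (Theorem 2).
- Like a transitivity constraint, each inequality has at most three variables, with coefficients $\pm1$.

Any bounded relaxation is full-dimensional and so needs more than $\binom n2$ inequalities, even with auxiliary variables. To our knowledge, no weight-independent LP with $o(n^3)$ inequalities was known to have any constant gap.

Earlier small formulations have different properties. Simulating a Boolean circuit by an LP [13] gives a small system with the correct 0–1 solutions, but no constant bound on the gap. The open-wedge relaxation in [19] depends on the instance and is cubic in the worst case. Sparsification [1] changes the weights. An optimal basis of the full relaxation has only $O(n^2)$ constraints (see [17]), but it is tied to one instance and is found by solving that instance.

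Our starting point is that transitivity says that rows $i$ and $j$ of $x$ coincide whenever $x_{ij}=1$. We compare the two rows only through their parities on polylogarithmically many blocks of vertices. The parity variables of a row are shared by all pairs containing that vertex.

Several tools are borrowed. Linear descriptions of parity are classical [20] and underlie LP decoding [10]. Lemma 2 is an expander estimate of the kind used in sparse recovery [4]. The rounding is the pivot method of [2,8], with a truncation in the spirit of [5,6]. The separate treatment of large clusters is related to kernelization for cluster editing [12].

## 2 Main results

### 2.1 Formulation with parity constraints

Let $n\ge3$ and $0<\varepsilon\le1/100$. A *scale* is a power of two $s$ with $2\le s<4n$. Let $S=O(\log n)$ be the number of scales, and set

$$
K=\frac{200\ln n}{\varepsilon^2},\qquad
\delta=\frac{\varepsilon^2}{600K},\qquad
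\gamma=\frac{\delta^2}{100S},\qquad
R=\left\lceil\frac{12\log_2n}{\gamma}\right\rceil .
$$

We define a random formulation (Q). If $n<RS$, we simply take (Q) to be (P). It then has at most $n^2RS$ inequalities and gap at most $2.06$ by [8], which suffices for all our claims. We assume $n\ge RS$ from now on.

**Blocks.** For each scale $s$ and each $r\in\{1,\dots,R\}$, independently choose a uniformly random map

$$h_{s,r}:V\to\{1,\dots,\lceil44s/\gamma\rceil\}.$$

Its nonempty fibers are called *blocks of scale $s$*. Blocks from different maps are regarded as distinct. The fiber containing $v$ is denoted by $B_{s,r}(v)$.

**Parity variables.** The inequalities

$$a\le b+w,\qquad b\le a+w,\qquad w\le a+b,\qquad a+b+w\le2\tag{1}$$

force $w=a\oplus b$ when $a,b\in\{0,1\}$. For every vertex $i$ and block $B=\{u_1,\dots,u_m\}$, introduce continuous variables $w_1,\dots,w_m$ and put $w_0=0$. Impose (1) on each triple $(w_{t-1},x_{iu_t},w_t)$. Denote the last variable $w_m$ by $p_{iB}$.

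**Tests.** The *test* $(ij,B)$ is the pair of inequalities

$$|p_{iB}-p_{jB}|\le1-x_{ij}.\tag{2}$$

For each pair $ij\in E$ and each block $B$ of scale $s$, include this test independently with probability

$$q_s=\min\left\{1,\ \frac{60S\ln n}{\delta^2s}\right\}.$$

The formulation (Q) consists of the objective of (P), all the inequalities (1), the included tests, and $x\in\{0,1\}^E$. Its relaxation $(\overline{\mathrm Q})$ has $x\in[0,1]^E$ instead. We call $x$ *feasible* if it can be completed by values of the auxiliary variables. Every clique partitioning is feasible, because equal rows have equal parities.

There are $4n^2RS$ inequalities of type (1). The expected number of tests is

$$O\!\left(\frac{n^2RS^2\log n}{\gamma\delta^2}\right)=O(\varepsilon^{-24}n^2\log^{12}n).\tag{3}$$

For a vector $f$ on $V$, write $f(B)=\sum_{u\in B}f_u$, and write $B-v$ for $B\setminus\{v\}$. The first lemma describes when a test acts as a transitivity constraint.

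**Lemma 1** *Let $z$ be a clique partitioning and let $x$ be feasible for $(\overline{\mathrm Q})$. Put $e_{iu}=|x_{iu}-z_{iu}|$ and $e_i=(e_{iu})_{u\in V}$. Suppose that the test $(ij,B)$ is included, that $v\in B$, and that $z_{iu}=z_{ju}$ for all $u\in B-v$. Then*

$$x_{ij}+x_{jv}-x_{iv}\le1+e_i(B-v)+e_j(B-v).$$

*Proof* For real $a$, let $a\oplus0=a$ and $a\oplus1=1-a$. For either bit $\beta$, the inequalities (1) give $|w-(a\oplus\beta)|\le|b-\beta|$. The same holds with $a$ and $b$ exchanged.

Apply this along the chain defining $p_{iB}$. At each $u\ne v$, use the bit $z_{iu}$. At $v$, use the exchanged form with the parity of the preceding bits. The errors add up to

$$|p_{iB}-(x_{iv}\oplus\pi)|\le e_i(B-v),$$

where $\pi$ is the parity of $\sum_{u\in B-v}z_{iu}$. The same estimate holds for $j$ with the same $\pi$. Combining the two estimates with (2) proves the claim. □

The next lemma will show that the error terms are usually small.

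**Lemma 2** *With probability at least $1-2/n$, the following holds for every scale $s$ and all $\ell,f\in[0,1]^V$ with $\|\ell\|\le s$:*

$$\frac1R\sum_{r=1}^R\sum_{v\in V}\ell_v\min\{1,f(B_{s,r}(v)-v)\}\le\gamma(\|\ell\|+\|f\|).\tag{4}$$

*Proof* For a nonempty set $X$ with $|X|\le2s$, let

$$\kappa(X)=\sum_r\bigl(|X|-|h_{s,r}(X)|\bigr).$$

Expose the $R|X|$ values one at a time. Each repeats an earlier value of the same map with conditional probability at most $\gamma/22$. The Chernoff bound gives

$$\Pr\bigl[\kappa(X)>\gamma R|X|/4\bigr]\le(4\mathrm e/22)^{\gamma R|X|/4}\le n^{-3|X|}.$$

By a union bound, with probability at least $1-2/n$ we have $\kappa(X)\le\gamma R|X|/4$ for all such $s$ and $X$. Assume this.

Both sides of (4) are affine in $\ell$, and the polytope of allowed vectors $\ell$ has 0–1 vertices. We may therefore take $\ell$ to be the indicator of a nonempty set $A$ with $|A|\le s$.

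There are at most $2\kappa(A)\le\gamma R|A|/2$ pairs $(v,r)$ in which $v\in A$ shares its block with another element of $A$. The other pairs contribute at most $\sum_{u\notin A}f_um_u$ to the double sum, where $m_u$ counts the indices $r$ with $h_{s,r}(u)\in h_{s,r}(A)$.

Sort $V\setminus A$ by decreasing $f_u$, and cut it into groups of size $|A|$, the last possibly smaller. Each group $Y$ satisfies

$$\sum_{u\in Y}m_u\le\kappa(A\cup Y)\le\gamma R|A|/2.$$

The maximum of $f$ is at most $1$ on the first group. On each later group, it is at most the average over the preceding group. Hence $\sum_{u\notin A}f_um_u\le\gamma R(|A|+\|f\|)/2$, and (4) follows. □

From now on, we fix maps satisfying (4).

### 2.2 Violated transitivity constraints in the linear programming relaxation

We show that a feasible point close to a clique partitioning violates few transitivity constraints, in a weighted sense. The bound must be proportional to the distance between the two points, however small that distance is compared with $n$.

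A *configuration of order $k$*, where $k$ is a positive integer, consists of the following data.

- A clique partitioning $z$ and a point $x\in[0,1]^E$ with $\|x-z\|\le2k$. Put $e_{ij}=|x_{ij}-z_{ij}|$. Let $y$ be obtained by rounding $x$ toward $z$, so that $|y_{ij}-z_{ij}|=\delta\lfloor e_{ij}/\delta\rfloor$.
- Sets $U\subseteq W\subseteq V$ such that $|W|\le18k/\varepsilon$ and $U$ is a union of clusters of $z$.
- Integers $\sigma_i\le n$ for $i\in W$, such that $\sigma_i\ge|\{u\in W:z_{iu}=1\text{ or }y_{iu}>\varepsilon/2\}|$.

A *violation* is an ordered triple $t=(i,j,v)$ of distinct vertices of $W$ that satisfies

$$y_{ij}>\varepsilon/2,\qquad y_{jv}>\varepsilon/2,\qquad y_{ij}+y_{jv}-y_{iv}>1+7\delta,$$

and for which $z_{ij}=1$ or $i,j\in U$. Its scale $s(t)$ is the least power of two that is at least $\sigma_i+\sigma_j$. The *mass* of the configuration is $M=\sum_t1/s(t)$, summed over its violations.

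**Lemma 3** *With probability at least $1-1/n$ over the choice of the tests, the following holds for all $k$. Every configuration of order $k$ whose point $x$ is feasible for $(\overline{\mathrm Q})$ has mass at most $\delta k$.*

*Proof* Consider any configuration with $M>\delta k$. We find many tests that would exclude $x$, and then show that this set of tests has a short description.

Let $t=(i,j,v)$ be a violation, let $1\le r\le R$, and put $B=B_{s(t),r}(v)$. Call $(t,r)$ *clear* if

(a) $z_{iu}=z_{ju}$ for all $u\in B-v$, and

(b) $\lfloor e_a(B)/\delta\rfloor\le\lfloor e_{av}/\delta\rfloor+1$ for both $a=i$ and $a=j$.

The inequality in (b) holds if $e_a(B-v)<\delta$, and it implies $e_a(B-v)<2\delta$.

Suppose that $(t,r)$ is clear, that the test $(ij,B)$ is included, and that $x$ is feasible. Lemma 1 gives $x_{ij}+x_{jv}-x_{iv}\le1+4\delta$. Since $x$ and $y$ differ by less than $\delta$ in each coordinate, $t$ would not be a violation. Thus including the test of any clear pair makes $x$ infeasible.

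Different clear pairs give different tests. Indeed, $|y_{iv}-y_{jv}|>7\delta$, whereas (a) and (b) give $|y_{iu}-y_{ju}|<4\delta$ for all $u\in B-v$. So the test determines $v$, and the sign of $y_{jv}-y_{iv}$ determines the order of $i$ and $j$.

*Clear pairs carry at least half the weight.* Give $(t,r)$ the weight $1/(Rs(t))$, so that the total weight is $M$.

Condition (a) can fail only if $z_{ij}=0$. In that case $e_{ij}\ge y_{ij}>\varepsilon/2$, which holds for at most $8k/\varepsilon$ ordered pairs $(i,j)$. Fix such a pair occurring in a violation, and let $s$ be the scale of that violation. Let $\ell$ indicate the vertices $v$ for which $(i,j,v)$ is a violation, and let $f$ indicate the union of the clusters of $i$ and $j$. Both clusters lie in $U$, so $\|f\|\le\sigma_i+\sigma_j\le s$. Also $\|\ell\|\le\sigma_j\le s$. By (4), the failures of (a) for this pair have weight at most $2\gamma$. In total they have weight at most $16\gamma k/\varepsilon$.

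For (b) with $a=i$, fix $i$ and a scale $s$, and set

$$\ell_v=\frac1s\,\bigl|\{j:(i,j,v)\text{ is a violation of scale }s\}\bigr|.$$

There are at most $s$ choices of $j$, and at most $s$ choices of $v$ for each $j$. Hence $\ell\in[0,1]^V$ and $\|\ell\|\le s$. A failure requires $e_i(B-v)\ge\delta$. By (4) with $f=e_i$, these failures have weight at most $(\gamma/\delta)(\|\ell\|+\|e_i\|)$. Summing over $i$ and $s$ gives at most $(\gamma/\delta)(M+4kS)$.

The case $a=j$ is the same, because a fixed $j$ allows at most $s$ choices for each of $i$ and $v$.

Using $M>\delta k$, the pairs that are not clear have total weight at most

$$\frac{16\gamma k}{\varepsilon}+\frac{2\gamma}{\delta}(M+4kS)\le\frac M2.$$

Therefore the sum of $1/s(t)$ over the clear pairs $(t,r)$ is at least $R\delta k/2$. By the choice of $q_s$, the probability that none of their tests is included is at most

$$n^{-30kRS/\delta}.\tag{5}$$

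*There are few possible sets of clear pairs.* Define the *record* of the configuration to consist of

- $W$, $U$, the restriction of $z$ to $W$, and the numbers $\sigma_i$;
- the integers $\lfloor e_{ij}/\delta\rfloor$ for all pairs $ij$;
- the integers $\lfloor e_i(B)/\delta\rfloor$ for all vertices $i$ and blocks $B$.

The record determines the violations, their scales, and condition (b). It also determines (a): this condition is automatic if $z_{ij}=1$, and otherwise the clusters of $i$ and $j$ lie inside $W$.

The first item has at most $(2n^3+1)^{18k/\varepsilon}\le n^{72k/\varepsilon}$ possible values. The other two items form a nonnegative integer vector with fewer than $n^4$ coordinates. Its entries sum to at most $(2k+4kRS)/\delta\le6kRS/\delta$, so it has at most $n^{24kRS/\delta}$ possible values. Thus there are at most $n^{25kRS/\delta}$ records of order $k$.

By (5) and a union bound over all records of mass greater than $\delta k$, the lemma fails with probability at most $\sum_{k\ge1}n^{-5kRS/\delta}\le1/n$. □

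### 2.3 Integrality gap and exactness

We use the three-vertex inequality behind the bound of [8]. Define

$$
\varphi^-(d)=d,\qquad
\varphi^+(d)=\begin{cases}0,&d\le0.19,\\[2pt]\left(\dfrac{d-0.19}{0.3195}\right)^2,&0.19<d<0.5095,\\[6pt]1,&d\ge0.5095.\end{cases}
$$

Suppose that each pair $uv$ has a sign and a length $d_{uv}\in[0,1]$. For a positive pair, put $\varphi_{uv}=\varphi^+(d_{uv})$ and $b_{uv}=d_{uv}$. For a negative pair, put $\varphi_{uv}=\varphi^-(d_{uv})$ and $b_{uv}=1-d_{uv}$.

A *pivot* at $w$ forms a cluster containing $w$, which each other vertex $u$ joins independently with probability $1-\varphi_{wu}$. It takes at least one end of $uv$ with probability $\operatorname{set}_w(uv)=1-\varphi_{wu}\varphi_{wv}$. It makes $uv$ a disagreement with probability

$$
\operatorname{cost}_w(uv)=\begin{cases}\varphi_{wu}(1-\varphi_{wv})+(1-\varphi_{wu})\varphi_{wv},&uv\text{ positive},\\(1-\varphi_{wu})(1-\varphi_{wv}),&uv\text{ negative}.\end{cases}
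$$

**Lemma 4** (Chawla et al. [8], analysis for complete graphs) *Suppose that the lengths on three vertices satisfy the triangle inequalities. Then, for any signs,*

$$\sum_w\operatorname{cost}_w(uv)\le2.06\sum_w\operatorname{set}_w(uv)\,b_{uv},$$

*where $w$ ranges over the three vertices and $uv$ is the opposite pair.*

We can now prove the main theorem.

**Theorem 1** *Let $n\ge3$ and $0<\varepsilon\le1/100$. With probability at least $1/2$, the system $(\overline{\mathrm Q})$ has $O(\varepsilon^{-24}n^2\log^{12}n)$ inequalities and satisfies*

$$\operatorname{opt}(g)\le(2.06+26\varepsilon)\,\|x-g\|$$

*simultaneously for all $g\in\{0,1\}^E$ and all feasible $x$.*

*Proof* By (3) and Markov's inequality, with probability at least $1/2$ the size bound holds together with the conclusions of Lemmas 2 and 3. Fix such an outcome.

Let $x$ be feasible, let $k=\operatorname{opt}(g)$, and let $z$ be an optimal clique partitioning for $g$. We may assume that $k\ge1$ and $\|x-g\|\le k$, so that $\|x-z\|\le2k$. Define $y$ as in Sect. 2.2, and put $\eta_{ij}=|y_{ij}-g_{ij}|$.

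Call the $k$ pairs with $z_{ij}\ne g_{ij}$ *edits*. Rounding toward $z$ can increase the distance to $g$ only on edits. Therefore

$$\|\eta\|\le\|x-g\|+\delta k.\tag{6}$$

**Step 1: a configuration.** Call a pair *irregular* if it is an edit or $\eta_{ij}>\varepsilon/2$, and *regular* otherwise. By (6), there are at most $3k/\varepsilon$ irregular pairs.

For a cluster $C$ of $z$, let $k_C$ be the number of irregular pairs meeting $C$. Call $C$ *large* if at least $k_C$ of its vertices lie in no irregular pair. In that case, choose $k_C$ such vertices and call them the *helpers* of $C$.

Let $U$ be the union of the clusters that are not large. Let $W$ consist of $U$, all helpers, and all ends of irregular pairs. Then $|C\cap W|\le3k_C$ for every cluster $C$, so $|W|\le18k/\varepsilon$. For $i\in C\cap W$, set

$$\Gamma_i=(C\cap W)\cup\{u:iu\text{ is irregular}\},\qquad\sigma_i=|\Gamma_i|\le4k_C.$$

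The set $\Gamma_i$ contains every $u\in W$ with $z_{iu}=1$, $g_{iu}=1$ or $y_{iu}>\varepsilon/2$. We thus have a configuration of order $k$. By Lemma 3, its mass satisfies $M\le\delta k$.

Let $k_1$ be the number of edits meeting a large cluster, and let $k_2$ be the optimum of the instance induced on $U$. Keeping the large clusters and partitioning $U$ optimally shows that

$$k\le k_1+k_2.\tag{7}$$

Let $D_2$ be the sum of $\eta$ over the pairs inside $U$, and let $D_1=\|\eta\|-D_2$.

**Step 2: large clusters.** Assign each edit meeting a large cluster to one such cluster $C$, and write the edit as $iu$ with $i\in C$. For each helper $a$ of $C$, consider the ordered triple $(i,a,u)$ if $u\in C$, and $(a,i,u)$ otherwise.

In both cases, the two consecutive pairs are positive, the remaining pair is negative, and the first two vertices share a cluster of $z$. If the triple is not a violation, the sum of $\eta$ over its three pairs is therefore at least $\min\{1-\varepsilon/2,\,1-7\delta\}\ge1-\varepsilon$.

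Give each such triple the weight $1/k_C$. The weights sum to $k_1$. The triples containing any fixed pair have total weight at most $1$. For an edit, this is because $C$ has $k_C$ helpers. For a pair containing a helper of $C$, it is because at most $k_C$ edits are assigned to $C$. None of these pairs lies inside $U$.

Finally, a violation $t$ among these triples has $s(t)<16k_C$, so its weight is at most $16/s(t)$. It follows that

$$(1-\varepsilon)k_1\le D_1+16M\le D_1+16\delta k.\tag{8}$$

**Step 3: rounding on $U$.** For pairs inside $U$, define lengths and budgets by

$$d_{ij}=\min\{1,(1+\varepsilon)(1-y_{ij}+7\delta)\},\qquad\beta_{ij}=2.06(1+\varepsilon)\eta_{ij}.$$

For either sign,

$$2.06\,(b_{ij}-14\delta)\le\beta_{ij}.\tag{9}$$

Moreover, $d_{ij}=1$ whenever $y_{ij}\le\varepsilon/2$. It follows from the definition of $d$ that $d_{iv}\le d_{ij}+d_{jv}$ unless $(i,j,v)$ is a violation.

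We partition $U$ by the following continuous-time process. Initially all vertices are alive. Each alive vertex becomes a pivot at rate $1$, independently of the others. The pivot forms a cluster among the alive vertices, and that cluster is removed. In addition, a vertex $i$ that is still alive at its *deadline* $K/\sigma_i$ is removed as a singleton. Simultaneous deadlines are handled in any fixed order.

A pair is *settled* when at least one of its ends is first removed. Let $Z$ be the number of disagreements in the resulting partition of $U$, so that $k_2\le\mathbb EZ$.

*Pairs settled by pivots.* Let $X$ be the number of disagreements among these pairs minus the sum of their budgets. At any time, the expected rate of increase of $X$ is a sum of two kinds of terms.

The first kind comes from a pair containing the pivot, and is nonpositive. For a negative pair, the probability of disagreement is $1-d_{ij}\le\eta_{ij}\le\beta_{ij}$. For a positive pair, it is zero if $d_{ij}\le0.19$. Otherwise it is

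$$\varphi^+(d_{ij})\le2d_{ij}\le2.06(d_{ij}-14\delta)\le\beta_{ij}.$$

The second kind comes from a set $T$ of three alive vertices, and equals

$$\Delta(T)=\sum_{w\in T}\bigl(\operatorname{cost}_w(uv)-\operatorname{set}_w(uv)\,\beta_{uv}\bigr).$$

The set $T$ stays alive for time at most $K/\max_{i\in T}\sigma_i$.

If $T$ fails a triangle inequality, some ordering $t$ of $T$ is a violation. Then $T$ stays alive for time at most $4K/s(t)$, and $\Delta(T)\le3$. These sets contribute at most $12KM\le12K\delta k$ to $\mathbb EX$.

If $T$ satisfies the triangle inequalities, then Lemma 4 and (9) give $\Delta(T)\le90\delta$. Furthermore, all three costs vanish, and so $\Delta(T)\le0$, in the following two cases.

- $T$ has no irregular pair. Its positive pairs then have $\varphi=0$, its negative pairs have $\varphi=1$, and its signs agree with the partition $z$.
- $T=\{i,j,w\}$ with $w\notin\Gamma_i\cup\Gamma_j$. Both $wi$ and $wj$ are then negative and have length $1$.

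Every remaining set consists of an irregular pair $ij$ and one of at most $\sigma_i+\sigma_j$ third vertices. For a fixed pair $ij$, the lifetimes of these sets sum to at most $2K$. Consequently,

$$\mathbb EX\le12K\delta k+90\delta\cdot2K\cdot\frac{3k}{\varepsilon}\le\varepsilon k.\tag{10}$$

*Pairs settled at deadlines.* A negative pair settled at a deadline is not a disagreement. A positive pair with $\eta_{ij}\ge1/2$ has budget at least $1$. Call the other positive pairs *short*. Let $H_i$ be the number of short pairs settled by the removal of $i$ at its deadline, with $H_i=0$ if $i$ is removed earlier. Then

$$Z\le X+2.06(1+\varepsilon)D_2+\sum_{i\in U}H_i.\tag{11}$$

A short pair has $d_{ij}\le0.506$, so a pivot at $j$ takes $i$ with probability at least $1/50$. If $H_i>\varepsilon^2\sigma_i$, then $i$ survived until time $K/\sigma_i$ while its rate of removal was always at least $\varepsilon^2\sigma_i/50$. This has probability at most $\exp(-\varepsilon^2K/50)=n^{-4}$. Such vertices contribute at most $n^{-2}\le\varepsilon k$ to $\mathbb E\sum_iH_i$.

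Now suppose that $1\le H_i\le\varepsilon^2\sigma_i$. Let $Z_i\ge1$ be the number of disagreements at $i$ in the output, and let $o_i$ be the number of irregular pairs at $i$. Since $i$ is a singleton, every regular pair joining $i$ to its cluster in $z$ is a disagreement. Hence $\sigma_i\le1+Z_i+o_i\le2Z_i+o_i$. These vertices contribute at most $\varepsilon^2(4Z+6k/\varepsilon)$ to $\sum_iH_i$.

Together with (10) and (11), this gives

$$(1-\varepsilon)k_2\le(1-4\varepsilon^2)\,\mathbb EZ\le2.06(1+\varepsilon)D_2+8\varepsilon k.\tag{12}$$

**Step 4: conclusion.** Adding (8) and (12), and using (6) and (7), we obtain

$$(1-10\varepsilon)k\le2.06(1+\varepsilon)\|x-g\|.$$

For $\varepsilon\le1/100$, we have $2.06(1+\varepsilon)/(1-10\varepsilon)\le2.06+26\varepsilon$. □

Theorem 1 holds for all $g$ at once, so we may choose $g$ after seeing $x$. This has consequences for other weights. Put $\operatorname{frac}(x)=\sum_{ij\in E}\min\{x_{ij},1-x_{ij}\}$.

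**Theorem 2** *Fix a system satisfying the conclusion of Theorem 1.*

(i) *For every feasible $x$, there is a clique partitioning $z$ with $\|x-z\|\le(3.06+26\varepsilon)\operatorname{frac}(x)$.*

(ii) *The formulations* (P) *and* (Q) *have the same feasible vectors $x$, and hence the same optimal solutions for all real weights.*

(iii) *For $\omega\in[0,1]^E$, let $F(x)=\sum_{ij\in E}\bigl(\omega_{ij}(1-x_{ij})+(1-\omega_{ij})x_{ij}\bigr)$. The minimum of $F$ over the clique partitionings is at most $4.06+26\varepsilon$ times its minimum over $(\overline{\mathrm Q})$.*

*Proof* Let $g$ be a 0–1 vector nearest to $x$, so that $\|x-g\|=\operatorname{frac}(x)$. Theorem 1 and the triangle inequality give (i).

If $x$ is integral, then (i) gives $x=z$. Conversely, every clique partitioning is feasible. This proves (ii).

For (iii), apply (i) together with $F(z)\le F(x)+\|x-z\|$ and $\operatorname{frac}(x)\le F(x)$. □

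Part (iii) covers the aggregation of equivalence relations, an application considered in [11,16]. There, $\omega_{ij}$ is the fraction of the given relations in which $i$ and $j$ are equivalent.

## 3 Concluding remarks

We have shown that one system of near-quadratic size describes CPP exactly and keeps, up to $\varepsilon$, the guarantee $2.06$ of the standard relaxation for correlation clustering. Thus that guarantee does not require cubically many inequalities.

The result has limits. We do not claim that the two relaxations have the same value on each instance, or that the new one has a bounded gap for arbitrary real weights. The rounding in Theorem 1 uses an optimal partition, so it bounds the gap but is not an approximation algorithm. Our parameters make (Q) smaller than (P) only for very large $n$, and we therefore report no experiments.

Two directions seem natural. One is to find an explicit choice of blocks and tests with small constants, ideally with $O(n^2)$ inequalities. The other is to treat further formulations built on transitivity, in particular linear ordering. There, transitivity says that one row dominates another, so parity would have to be replaced by a comparison that respects this order.
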